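# Limits of Graph Diversity under Portrait Divergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Velikonivtsev, Mironov, and Prokhorenkova (2024) generate diverse sets of graphs by minimizing Energy, the mean inverse pairwise distance. One of their distances is Portrait Divergence. We ask how diverse a set can be under this distance when every graph on $n$ nodes is available. First, we prove that $n$-node graphs have $2^{\Theta(n^{4/3})}$ distinct network portraits. Then, we show that diversity collapses at the same scale. For fixed $\varepsilon>0$ and large $n$, unregularized Energy can be kept at most $1+\varepsilon$ for up to $2^{c(\varepsilon)n^{4/3}}$ graphs, and it is infinite for more than $2^{13n^{4/3}}$ graphs. This holds for both forms of the divergence in use. The forms separate if every pair must be at distance at least a fixed $\delta\in(0,1)$: the largest such set has size $2^{\Theta(n^{4/3})}$ for one form and $2^{\Theta(n)}$ for the other. Finally, for 100 graphs on 64 nodes, we give an explicit set with Energy below 1.032 and show that no set goes below 1.015. The best reported value is 1.060.

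## 1 Introduction

Graph algorithms and graph neural networks should be tested on inputs with widely varying structure. Velikonivtsev et al. (2024) turned this requirement into an optimization problem: given a graph distance, find $N$ graphs on $n$ nodes with the best diversity. They proposed Energy as the objective and compared greedy, genetic, local, and neural methods.

It is not known how much room these methods leave. The guarantee for the greedy algorithm compares its output with the best subset of a given pool of graphs. Later work studies axioms for diversity measures (Mironov and Prokhorenkova, 2025) and the complexity of choosing a minimum-energy subset of a given set (Emmerich et al., 2026). The optimum over all graphs depends on a different question: which descriptors can graphs have?

We study this question for Portrait Divergence (Bagrow and Bollt, 2019). Its descriptor, the *network portrait* (Bagrow et al., 2008), records how many nodes have exactly $k$ nodes at distance $l$. The portrait contains the degree sequence, so there are at least $4^{n-o(n)}$ portraits (Balister et al., 2025). We are not aware of an earlier superexponential lower bound.

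We show that the correct count is $2^{\Theta(n^{4/3})}$. The exponent comes from a trade-off. Distances below $L$ contribute $O(n\sqrt L)$ bits to a portrait, larger distances contribute about $n^2/L$ bits, and the two balance at $L=n^{2/3}$. We match this bound by placing groups of nodes at the marks of a Golomb ruler and linking them by parallel paths. The construction is a random graph model whose independent samples are, with high probability, almost maximally distant from each other.

We also consider the finite setting of the original experiments. With 64 nodes, 100 explicit regular graphs improve on the best set reported after a search through three million graphs.

In summary, we determine, up to constants in the exponent, how many graphs can be diverse under Portrait Divergence, and we bound the optimum of an existing benchmark from both sides.

## 2 Limits of diversity for a set of graphs

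### 2.1 Problem setup

Graphs are simple and undirected, and they may be disconnected. Logarithms are base 2 unless written as $\ln$. For a distance $D$, a constant $\gamma>0$, and a multiset $S=\{G_1,\dots,G_N\}$ with $N\ge2$, let
$$
E_\gamma(S)=\frac1{N(N-1)}\sum_{i\ne j}\frac1{D(G_i,G_j)^\gamma},\qquad
\mathrm{Bottleneck}(S)=\min_{i\ne j}D(G_i,G_j).
$$
Energy has the sign used in the tables of Velikonivtsev et al. (2024), so smaller is better. We add no constant to the denominator.

Let $E^*_\gamma(n,N)$ be the least Energy of $N$ graphs on $n$ nodes. Let $M(n,\delta)$ be the largest number of $n$-node graphs with all pairwise distances at least $\delta$.

### 2.2 Portrait Divergence

Let $k_l(v)$ be the number of nodes at shortest-path distance $l$ from $v$. The portrait is the matrix
$$b_{lk}=|\{v:k_l(v)=k\}|,\qquad 0\le l,k\le n-1.$$
We call $(l,k)$ a *cell*. The number of ordered pairs at distance $l$ is $s_l=\sum_k kb_{lk}$. Their total $\sigma=\sum_l s_l\le n^2$ is the sum of the squared component sizes.

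A portrait is converted into a distribution on cells in one of two ways:
$$
P_{\rm prod}(l,k)=\frac{s_l}{\sigma}\cdot\frac{b_{lk}}n,\qquad
P_{\rm pair}(l,k)=\frac{k\,b_{lk}}{\sigma}.
$$
The *product form* is the formula given by Hartle et al. (2020) and Velikonivtsev et al. (2024). The *pair form* is, to our knowledge, the one computed by the reference implementation of Bagrow and Bollt (2019). We treat both. In each case, $D(G,G')\in[0,1]$ is the Jensen–Shannon divergence $\mathrm{JS}$ of the two distributions.

We use three standard facts. Here $H$ is binary entropy and $\mathrm{TV}$ is total variation distance.

- **(J1)** $\mathrm{JS}\le\mathrm{TV}$ (Lin, 1991). Hence, if a nonnegative measure of mass $\mu$ lies below both $P$ and $Q$, then $\mathrm{JS}(P,Q)\le1-\mu$.
- **(J2)** If $P(C)\ge1-\alpha$ and $Q(C)\le\alpha\le1/2$ for some set $C$, then $\mathrm{JS}(P,Q)\ge1-H(\alpha)$. This is Fano's inequality, because $\mathrm{JS}$ is the mutual information between a fair choice of distribution and a sample from it.
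- **(J3)** $\mathrm{JS}\ge\mathrm{TV}^2/2$, by Pinsker's inequality.

### 2.3 Main results

Consider first the graphs of diameter at most two, which include almost all graphs. Their portraits are determined by their degree sequences, so among more than $4^n$ of them, two are at distance zero. Larger diameters help, but only up to a point.

**Theorem 2.1.** *For large $n$, the number of portraits of $n$-node graphs is $2^{\Theta(n^{4/3})}$ and is at most $2^{13n^{4/3}}$. For every $L\ge2$, the number of portraits of connected $n$-node graphs of diameter at most $L$ is*
$$2^{\Theta\left(n\min\{\sqrt L,\;n^{1/3}\}\right)},$$
*with absolute implied constants.*

For example, a generator of connected graphs with logarithmic diameter reaches only $2^{O(n\sqrt{\log n})}$ portraits.

Energy is always at least 1. It can stay near this value until $\log N$ is within a constant factor of the point where portraits run out.

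**Theorem 2.2.** *Fix either form of the divergence and any $\gamma,\varepsilon>0$. There is $c>0$ such that, for all large $n$,*
$$
E^*_\gamma(n,N)\le1+\varepsilon\ \text{ if }\ 2\le N\le2^{cn^{4/3}},\qquad
E^*_\gamma(n,N)=\infty\ \text{ if }\ N>2^{13n^{4/3}}.
$$

For Bottleneck, the choice of form changes the exponent.

**Theorem 2.3.** *Let $a_n=n^{4/3}$ for the pair form and $a_n=n$ for the product form.*

1. *For every fixed $\delta\in(0,1)$, we have $\log M(n,\delta)=\Theta(a_n)$, with constants depending on $\delta$.*
2. *The optimal Bottleneck of $N=N(n)\ge2$ graphs tends to 1 if and only if $\log N=o(a_n)$.*

The counting argument is in Appendix A. Theorems 2.2 and 2.3 are proved in Appendix C.

## 3 Constructions of diverse graphs

Both constructions write a word into the portrait so that the cells representing its letters carry almost all the mass. This section gives the statements and ideas, and Appendix B gives the proofs.

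### 3.1 From words to distributions

Fix $0<\eta\le1/20$, and let $q$ be the least power of two with $q\ge6/\eta$. A *layout of length $T$* is a collection of pairwise disjoint sets of cells $C_{\tau,a}$, one for each of $T$ positions $\tau$ and each letter $a\in\{0,\dots,q-1\}$. A distribution $P$ *spells* a word $y$ if
$$P(C_{\tau,y_\tau})\ge(1-5\eta)/T\quad\text{for every }\tau.$$
Two words are *far* if they agree in fewer than $\eta T$ positions.

**Lemma 3.1.** *Distributions that spell far words differ on a cell of the layout and have divergence at least $1-H(6\eta)$. Any $N\le2^{\eta T/3}$ independent uniform words are pairwise far with probability at least $1-2^{-\eta T/3}$.*

### 3.2 Degree construction

The first construction stores each letter in the degree of a group of nodes. It leaves room for an arbitrary small extra part.

**Proposition 3.2.** *Let $n$ be large in terms of $\eta$, and let $(1-\eta)n\le n_1\le n$. There is a layout of length $T=\lfloor\eta n/(q+1)\rfloor$ with the following property. For every word $y$, there is a graph $F_y$ with $n_1$ nodes and diameter at most two such that $P_{\rm prod}$ of $F_y\sqcup R$ spells $y$ for every graph $R$ on $n-n_1$ nodes.*

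### 3.3 Ruler construction

To store more letters, we place $m$ *stations* on a line so that the distances between them are all different. This takes length $O(m^2)$, and each pair of stations gets its own row of the portrait.

The stations are linked by about $m$ parallel paths. By choosing which paths to join, a node controls how many nodes it sees at the distance of each other station. Each of the $\binom m2$ rows then stores about $n/m$ letters. The paths use about $m^3$ nodes, so $m$ can be of order $n^{1/3}$.

**Proposition 3.3.** *There is $c_1=c_1(\eta)>0$ such that the following holds for large $n$ and every integer $m$ with $1/\eta\le m\le c_1n^{1/3}$. There is a layout of length $T\ge\eta mn/(8(q+1))$ whose cells all have $l\ge4$ and $k\ge1$. For every word $y$, there is a connected $n$-node graph $R_y$ of diameter at most $26m^2$ whose distribution $P_{\rm pair}$ spells $y$.*

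Sampling $y$ uniformly gives the random graph model mentioned in the introduction. It needs no distance computations.

## 4 Numerical comparison

**Setup.** The constructions above require large $n$. For small graphs, we use connected graphs in which all nodes have the same *sphere vector* $(k_1,k_2,\dots)$. For such a graph, both forms put mass $k_l/n$ on the cell $(l,k_l)$, where $k_0=1$. A cell shared by two such graphs has the same mass in both, so
$$
D(G,G')=\frac{n-1-\omega(G,G')}{n},\qquad \omega(G,G')=\sum_{l\ge1:\ k_l=k'_l}k_l. \tag{1}
$$

**Proposition 4.1.** *For either form and all $n,N\ge2$, we have $E^*_\gamma(n,N)\ge\left(\frac n{n-1}\right)^\gamma$. Equality holds if $n$ is even and $N\le n-3\sqrt n-2$.*

*Proof.* Every graph puts mass $n/\sigma\ge1/n$ on the cell $(0,1)$. By (J1), all distances are at most $1-1/n$.

For equality, let $s=\lceil\sqrt n\rceil$. Take the circulant graph on $\mathbb Z_n$ whose steps are $1,\dots,s$ and the multiples of $s$ below $n/2$. It has diameter at most two and degree $d_0\le3\sqrt n+2$. Adding steps, with $n/2$ used for odd degrees, gives every degree $d$ from $d_0$ to $n-1$. The sphere vectors $(d,n-1-d)$ have $\omega=0$ pairwise. ∎

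**Theorem 4.2.** *For either form, $1.015<E^*_1(64,100)<1.032$.*

The lower bound is Proposition 4.1. The graphs for the upper bound are listed in Appendix D.

**Comparison with search.** Table 1 compares this set with the results of Velikonivtsev et al. (2024) for 64 nodes. We read their values in base 2, since the average divergences they report exceed $\ln2$. Their small regularizing constant can only lower their values. Our set closes more than 60% of the gap between their best result and the lower bound.

*Table 1: Energy under Portrait Divergence for $n=64$, $N=100$, $\gamma=1$.*

| Setup | Energy |
|---|---|
| Greedy[3M] (reported) | 1.148 |
| Greedy[1M]→Genetic[1M]→LocalOpt[1M] (best reported) | 1.060 |
| Explicit set of Appendix D | **< 1.032** |
| Lower bound for every set | $64/63\approx1.0159$ |

## 5 Conclusion

Graphs on $n$ nodes have $2^{\Theta(n^{4/3})}$ portraits, and sets of comparable logarithmic size can have nearly optimal Energy. Reaching this scale with connected graphs requires diameter $\Omega(n^{2/3})$. Since the two forms of Portrait Divergence have different Bottleneck exponents, experiments should state which one they use.

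Several questions remain. We have not determined the constant in the exponent or the exact dependence of $M(n,\delta)$ on $\delta$. For 100 graphs on 16 nodes, our lower bound is $16/15$, and we do not improve the reported value 1.213.

## A Counting portraits

### A.1 Related work on encoding distances

Bollobás et al. (2005) showed that distances of at least $r$ can be stored in labels of $O((n/r)\log^2n)$ bits per node. Alstrup et al. (2016) improved this to $O((n/r)\log^2r)$. Lemma A.2 removes the logarithms from the total description length in the range we need.

Its proof uses two known devices: a small set meeting long shortest paths (Ullman and Yannakakis, 1991), and storing differences of distances along a tree, as in distance labeling (Gavoille et al., 2004). Attaching many long paths to a dense part, as our ruler construction does, also appears in the lower bound of Bollobás et al. Lemma A.1 is the standard generating-function estimate for integer partitions.

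### A.2 Short distances

**Lemma A.1.** *There are at most $2^{4\sqrt{LW}}$ arrays of nonnegative integers $b_{lk}$, with $L$ rows and columns $k\ge1$, such that $\sum_{l,k}kb_{lk}\le W$.*

*Proof.* For every $t>0$, the count is at most $e^{tW}\prod_{k\ge1}(1-e^{-tk})^{-L}$. Also,
$$-\sum_{k\ge1}\ln(1-e^{-tk})\le-\int_0^\infty\ln(1-e^{-tu})\,du=\frac{\pi^2}{6t}.$$
Optimizing $t$ gives the bound $\exp(2\pi\sqrt{LW/6})\le2^{4\sqrt{LW}}$. ∎

### A.3 Long distances

**Lemma A.2.** *Let $r$ be an integer with $n^{2/3}\le r\le n$. Every graph on $\{1,\dots,n\}$ has a record of $2n^2/r+O(n\log^2n)$ bits that determines which pairs are at finite distance at least $7r$, together with their distances.*

*Proof.* Write $d$ for shortest-path distance. Components with at most $r$ nodes contain no relevant pairs, so we mark their nodes and ignore them.

**Centers.** Among the remaining nodes, choose a maximal set of *centers* with pairwise distances greater than $r$. Their balls of radius $\lfloor r/2\rfloor$ are disjoint and have at least $r/2$ nodes each. Hence there are at most $2n/r$ centers. Grow a breadth-first forest from all centers, and let $c(u)$ be the root of the tree containing $u$. By maximality, $d(u,c(u))\le r$.

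**Separators.** For each center $c$, let $Y_c$ be the smallest of the spheres around $c$ with radii $r+1,\dots,2r$. Then $|Y_c|\le n/r$. This set may be empty.

**Landmarks.** Fix a shortest path for every pair at finite distance at least $r$. In any collection of these paths, some node lies on at least an $r/n$ fraction. Choosing such nodes repeatedly gives a set $Z$ of size $O((n/r)\log n)$ that meets all the paths.

**Record.** We store:

1. the marked nodes, the forest, the sets $Y_c$ with their radii, the set $Z$, and the distances between centers, using $O(n\log n)$ bits;
2. the distances $d(a,z)$ for $a\in\bigcup_cY_c$ and $z\in Z$, using $O((n/r)^3\log^2n)=O(n\log^2n)$ bits;
3. for each non-root $u$ with parent $u'$ and each $a\in Y_{c(u)}$, the difference $d(u,a)-d(u',a)\in\{-1,0,1\}$, using at most $2n^2/r$ bits.

Items 1 and 3 determine $d(u,a)$ for all $a\in Y_{c(u)}$.

**Decoding.** Let $c=c(u)$ and $c'=c(v)$. If $d(c,c')=\infty$, then $d(u,v)=\infty$. If $d(c,c')<5r$, then $d(u,v)<7r$.

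Otherwise, take a shortest path from $u$ to $v$. Since $d(c,u)\le r$ and $d(c,v)\ge4r$, the path meets $Y_c$ at some node $a$. Since $d(c',a)\ge3r$ and $d(c',v)\le r$, it later meets $Y_{c'}$ at some node $a'$. We have $d(a,a')\ge5r-4r=r$, so some shortest path from $a$ to $a'$ meets $Z$. With the triangle inequality, this gives
$$
d(u,v)=\min_{a\in Y_c,\ z\in Z,\ a'\in Y_{c'}}\big[d(u,a)+d(a,z)+d(z,a')+d(a',v)\big].
$$
Every term on the right is known from the record. ∎

### A.4 Proof of Theorem 2.1

**Upper bounds.** Each row of a portrait sums to $n$, so column $k=0$ is determined by the others. Let $r=\lceil n^{2/3}\rceil$. Apply Lemma A.1 with $W=n^2$ to the rows $l<7r$, and Lemma A.2 to the remaining rows. The logarithm of the number of portraits is at most
$$
4n\sqrt{7r}+2n^2/r+O(n\log^2n)=(4\sqrt7+2+o(1))\,n^{4/3},
$$
and $4\sqrt7+2<13$. For diameter at most $L$, only rows $1,\dots,L$ vary, so Lemma A.1 also gives the bound $2^{4n\sqrt L}$.

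**Lower bounds.** Take $\eta=1/20$ and $m=\lfloor\min\{\sqrt{L/26},\,c_1n^{1/3}\}\rfloor$. If $m\ge20$, then Proposition 3.3 and Lemma 3.1 give $2^{\Omega(mn)}$ distinct portraits of graphs with diameter at most $L$. Otherwise, for large $n$, the value $L$ is bounded by an absolute constant, and Proposition 3.2 with $n_1=n$ gives $2^{\Omega(n)}$ portraits. Taking $L=n$ proves the unrestricted bound. ∎

## B Details of the constructions

### B.1 Proof of Lemma 3.1

Let $P$ and $Q$ spell far words $y$ and $y'$. Let $C$ be the union of the sets $C_{\tau,y_\tau}$ over the positions where the words differ, and define $C'$ from $y'$ in the same way. These sets are disjoint. Both $P(C)$ and $Q(C')$ are at least $(1-\eta)(1-5\eta)\ge1-6\eta$. Hence $Q(C)\le6\eta<P(C)$, and (J2) gives the divergence bound.

The second claim is the usual random coding argument. With $a=\lceil\eta T\rceil$, two random words fail to be far with probability at most
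$$\binom Ta q^{-a}\le\left(\frac e{\eta q}\right)^a\le2^{-\eta T}.$$
A union bound over fewer than $N^2$ pairs completes the proof. ∎

### B.2 Proof of Proposition 3.2

**Construction.** Take one hub, $qT$ auxiliary nodes, and $T$ groups of $\rho$ nodes, indexed by $x=0,\dots,T-1$. Choose $\rho$ as large as possible within $n_1$ nodes, so fewer than $T$ nodes are left over. Join the hub to all the other $n_1-1$ nodes. Join each node of group $x$ to the first $qx+y_x$ auxiliary nodes.

**Analysis.** At most $(q+1)T\le\eta n$ nodes of $F_y$ lie outside the groups, so $\rho T\ge(1-2\eta)n$. The sets
$$C_{x,a}=\{(1,\ 1+qx+a),\ (2,\ n_1-2-qx-a)\}$$
are pairwise disjoint. Every node of group $x$ is counted in both cells of $C_{x,y_x}$. Therefore, in $F_y\sqcup R$,
$$
P_{\rm prod}(C_{x,y_x})\ge\frac{s_1+s_2}\sigma\cdot\frac\rho n\ge\frac{n_1(n_1-1)}{n^2}\cdot\frac{1-2\eta}T\ge\frac{1-5\eta}T,
$$
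where the last step uses $n\ge1/\eta$. ∎

### B.3 Proof of Proposition 3.3

**Marks.** For an odd prime $p$, the numbers $2pi+(i^2\bmod p)$, $0\le i<p$, have distinct positive differences (Erdős and Turán, 1941). Choose $m<p\le2m$, keep the first $m$ numbers, and double them. This gives even marks
$$0=t_1<\dots<t_m=\Lambda\le8m^2$$
with distinct positive differences. Let $X$ be the largest power of two such that $m(q+1)X\le\eta n$. The positions of a word are the pairs $(\{i,j\},x)$ with $i\ne j$ and $0\le x<X$. Thus
$$T=\binom m2X\ge\frac{\eta mn}{8(q+1)}.$$

**Backbone.** A *lane* is a path whose nodes have coordinates $-\Lambda-1,\dots,2\Lambda+1$. We use $w=1+\log X+m\log q$ lanes:

- one main lane;
- a shared lane $e$ for each $0\le e<\log X$;
- a private lane $(j,e)$ for each station $j$ and each $0\le e<\log q$.

At every coordinate, join the node of the main lane to the nodes of all other lanes. The backbone has $w(3\Lambda+3)\le25m^2w$ nodes. This is at most $\eta n$ when $c_1$ is small and $n$ is large.

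**Leaves.** At each coordinate $t_j$, attach $q2^e$ leaves to shared lane $e$ and $2^e$ leaves to private lane $(j,e)$. Each station receives $qX-1$ leaves.

**Sources.** Each station $i$ has $X$ groups of $\rho$ nodes, called *sources*. A source in group $x$ is joined, at coordinate $t_i$, to:

- the main lane;
- each shared lane $e$ for which bit $e$ of $x$ is 1;
- each private lane $(j,e)$, $j\ne i$, for which bit $e$ of $y_{\{i,j\},x}$ is 1.

Choose $\rho$ as large as possible within $n$ nodes. Fewer than $mX$ nodes remain, and we attach them as padding leaves to the main lane at coordinate $2\Lambda+1$. The number of sources satisfies
$$m\rho X\ge n-\eta n-m(q+1)X\ge(1-2\eta)n.$$
None of the parameters depends on $y$. Every node is within distance two of the main lane, so the diameter is at most $3\Lambda+6\le26m^2$.

**Distances.** Give each source and leaf the coordinate at which it is attached. Only edges along a lane change the coordinate, and they change it by one. Fix a source $v$ in group $x$ of station $i$. Its distance to the node of lane $\lambda$ at coordinate $t$ is
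$$
\begin{cases}|t-t_i|+1&\text{if }v\text{ is joined to }\lambda,\\ |t-t_i|+2&\text{otherwise.}\end{cases}\tag{2}
$$
Indeed, a path needs its first edge and at least $|t-t_i|$ lane edges. If it has no further edge, it stays in one lane, which must be joined to $v$. The second value is attained through the main lane.

Fix $j\ne i$ and let $l=|t_i-t_j|+2$, so that $4\le l\le\Lambda+2$. We count the nodes at distance $l$ from $v$.

- By (2), every lane contributes exactly two nodes, one on each side of $t_i$. The lanes are long enough for both to exist.
- Any other source, at station $j'$, is at distance $|t_i-t_{j'}|+2$, by (2) and the route along the main lane. This equals $l$ exactly when $j'=j$. These sources contribute $\rho X$ nodes.
- A leaf at station $j'$ is at distance $|t_i-t_{j'}|+2$ if $v$ is joined to its lane. Otherwise its distance is odd, whereas $l$ is even. So only the leaves at station $j$ on lanes joined to $v$ count, and there are $qx+y_{\{i,j\},x}$ of them.
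- Padding leaves are at distance at least $\Lambda+3>l$.

Consequently,
$$k_l(v)=\rho X+2w+qx+y_{\{i,j\},x}.\tag{3}$$

**Layout.** For position $(\{i,j\},x)$ and letter $a$, take the single cell
$$\big(|t_i-t_j|+2,\ \ \rho X+2w+qx+a\big).$$
Its row determines $\{i,j\}$, and its column determines $x$ and $a$. So these cells are distinct.

By (3), the cell selected by $y$ counts the $2\rho$ sources in group $x$ of stations $i$ and $j$. The graph is connected, so this cell has $P_{\rm pair}$-mass at least
$$
\frac{2\rho\cdot\rho X}{n^2}=\frac1T\Big(1-\frac1m\Big)\Big(\frac{m\rho X}n\Big)^2\ge\frac{(1-\eta)(1-2\eta)^2}T\ge\frac{1-5\eta}T.\qquad∎
$$

## C Bounds on diversity

### C.1 Proof of Theorem 2.2

If $N>2^{13n^{4/3}}$, two graphs have the same portrait by Theorem 2.1, and Energy is infinite. For the other claim, choose $\eta$ with $(1-H(6\eta))^{-\gamma}\le1+\varepsilon/2$.

**Pair form.** Apply Proposition 3.3 with $m=\lfloor c_1n^{1/3}\rfloor$, and then Lemma 3.1.

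**Product form.** Let $n_2=\lfloor\eta n\rfloor$ and $n_1=n-n_2$. If $c$ is small, Proposition 3.3 and Lemma 3.1 give connected graphs $R_1,\dots,R_N$ on $n_2$ nodes whose portraits pairwise differ in a cell with $l\ge4$ and $k\ge1$. Proposition 3.2 and Lemma 3.1 give $N'=2^{\Omega(n)}$ graphs $F_0,\dots,F_{N'-1}$ on $n_1$ nodes with pairwise far words. Set
$$G_i=F_{i\bmod N'}\sqcup R_i.$$

The graphs $F_j$ have diameter at most two, so the portraits of the $G_i$ are distinct. Given $n$, the distribution $P_{\rm prod}$ determines the portrait: a row of positive mass is recovered by normalization, and in any other row all nodes have $k_l(v)=0$. Hence the distributions are distinct too.

The entries of $P_{\rm prod}$ are multiples of $1/(n\sigma)$. Unequal entries of two such distributions therefore differ by at least $1/(n\sigma\sigma')\ge n^{-5}$. By (J3), all distances are at least $n^{-10}/2$.

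At most a $1/N'$ fraction of the pairs use the same $F_j$. All other pairs are at distance at least $1-H(6\eta)$. Thus, for large $n$,
$$E_\gamma\le1+\frac\varepsilon2+\frac{(2n^{10})^\gamma}{N'}\le1+\varepsilon.\qquad∎$$

### C.2 Proof of Theorem 2.3

**Lower bounds.** Choose $\eta$ with $1-H(6\eta)\ge\delta$. Combine Lemma 3.1 with Proposition 3.3 for the pair form, and with Proposition 3.2 ($n_1=n$) for the product form. This gives $\log M(n,\delta)=\Omega(a_n)$. Since $\delta<1$ is arbitrary, it also proves the "if" direction of part 2.

**Upper bounds for the pair form.** Part 1 follows from Theorem 2.1. For part 2, fix $\varepsilon\in(0,1)$ and let $r=\lceil\varepsilon^{-1/3}n^{2/3}\rceil$. Each nonempty sphere, of radius $l$ and size $k$, contributes mass $k/\sigma$ to the cell $(l,k)$.

Record $\sigma$ and all rows $l\ge7r$. Then select spheres of smaller radius one at a time, until their total size exceeds $\varepsilon\sigma$ or none remain. Record how many were selected in each cell. Their total size is at most $\varepsilon n^2+n$.

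The record describes a measure of mass greater than $\varepsilon$ lying below $P_{\rm pair}$. By Lemmas A.1 and A.2, for large $n$ the logarithm of the number of records is at most
$$4\sqrt{7r(\varepsilon n^2+n)}+2n^2/r+O(n\log^2n)\le13\,\varepsilon^{1/3}n^{4/3}.$$
By (J1), two graphs with the same record are at distance less than $1-\varepsilon$. If $\log N\ge cn^{4/3}$ along a subsequence, choose $\varepsilon$ with $13\varepsilon^{1/3}<c$. Then Bottleneck is eventually below $1-\varepsilon$ along that subsequence.

**Upper bounds for the product form.** Fix $\theta\in(0,1/2)$ and write $p_l=s_l/\sigma$. Conditionally on $l$, the mean of $k$ is $s_l/n\le np_l$. Keep only the cells with $k\le np_l/\theta$. By Markov's inequality, this loses mass at most $\theta$. At most $n+n/\theta\le2n/\theta$ cells are kept.

Round the mass of each kept cell down to a whole number of *tokens* of mass $\theta^2/(2n)$. This loses at most another $\theta$.

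Now list the kept cells row by row. For each cell, write one symbol per token, followed by a symbol meaning "next cell" or "next row". After padding with "next row", we obtain a string of length $\lceil4n/\theta^2\rceil$ over three symbols. It describes a measure of mass at least $1-2\theta$ lying below $P_{\rm prod}$. By (J1), graphs with the same string are at distance at most $2\theta$. Taking $\theta=\delta/3$ gives $\log M(n,\delta)=O(n/\delta^2)$.

For part 2, take $\theta=1/4$ and cut the string into $J$ pieces of length at most $\lceil64n/J\rceil$. Some piece carries mass at least $1/(2J)$. The measure it describes is determined by its symbols and its starting cell. So if $N>n^2\,3^{\lceil64n/J\rceil}$, two graphs are at distance at most $1-1/(2J)$. If $\log N\ge cn$ along a subsequence, this condition eventually holds there for a large constant $J$. ∎

## D One hundred graphs with 64 nodes

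**Graphs.** Let $\mathrm{Circ}(A)$ be the graph on $\mathbb Z_{64}$ joining $u$ to $u\pm a$ for each $a\in A$. We also use $a$-regular graphs $U_{s,a}$ with $s$ nodes and diameter at most two:

- $U_{64,a}$, $a\ge14$, is a Cayley graph of $\mathbb Z_2^6$ whose generators include the nonzero vectors supported on the first three or on the last three coordinates.
- $U_{16,a}$, $a\ge5$, is a Cayley graph of $\mathbb Z_2^4$ whose generators include the unit vectors and the all-ones vector.
- $U_{8,3}$ is the circulant graph on $\mathbb Z_8$ with steps 1 and 4. For $a\ge4$, let $U_{8,a}$ be any $a$-regular graph on eight nodes.

Distances add in a Cartesian product $\square$, so the polynomials $\sum_l k_lz^l$ multiply. The sphere vectors of the circulant graphs follow by breadth-first search. Table 2 lists the set.

*Table 2: The 100 graphs.*

| Graph | Range | Sphere vector |
|---|---|---|
| $U_{64,a}$ | $14\le a\le63$ | $(a,\,63-a)$ |
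| $\mathrm{Circ}(1,\dots,a)$ | $1\le a\le15$ | $(2a,\dots,2a,\ 63\bmod 2a)$ |
| $K_4\,\square\,U_{16,a}$ | $5\le a\le14$ | $(a+3,\,2a+15,\,45-3a)$ |
| $C_4\,\square\,U_{16,a}$ | $5\le a\le14$ | $(a+2,\,a+16,\,30-a,\,15-a)$ |
| $U_{8,3}\,\square\,U_{8,a}$ | $3\le a\le7$ | $(a+3,\,2a+11,\,a+21,\,28-4a)$ |
| $\mathrm{Circ}(5,\dots,a)$ | $13\le a\le15$ | $(2a-8,\,2a+8,\,63-4a)$ |
| $\mathrm{Circ}(1,14)$ | | $(4,8,12,16,20,3)$ |
| $\mathrm{Circ}(1,7,32)$ | | $(5,12,20,26)$ |
| $\mathrm{Circ}(1,2,14)$ | | $(6,14,22,21)$ |
| $\mathrm{Circ}(1,3,14)$ | | $(6,16,28,13)$ |
| $\mathrm{Circ}(1,4,25)$ | | $(6,18,34,5)$ |
| $\mathrm{Circ}(1,2,9,32)$ | | $(7,20,32,4)$ |
| $\mathrm{Circ}(1,2,3,10,18,25,32)$ | | $(13,50)$ |

**Proof of the upper bound in Theorem 4.2.** Let $g(k)=k/(63-k)$. By (1),
$$E_1=\frac{64}{63}\Big(1+\frac1{4950}\sum_{i<j}g\big(\omega(G_i,G_j)\big)\Big).$$
Table 3 lists every sphere size $k\ge1$ shared by several graphs at a radius $l\ge1$. A size shared by $h$ graphs contributes $\binom h2g(k)$ to the last column, which is rounded up.

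*Table 3: Shared sphere sizes.*

| $l$ | Two graphs | Three graphs | Four graphs | Five graphs | Sum |
|---|---|---|---|---|---|
| 1 | 4, 11, 17, 24, 26, 28, 30 | 7, 9, 12, 13, 15, 18, 20, 22 | 8, 10, 14, 16 | 6 | 18.00 |
| 2 | 2, 4, 6, 10, 17, 19, 31, 33–39, 41, 43 | 8, 12, 14, 16, 18, 20–24, 26–30 | 25 | | 43.90 |
| 3 | 6, 7, 11, 15, 16, 19, 21, 22, 25, 27, 28 | 3, 12, 18, 20, 24 | | | 10.07 |
| 4 | 2, 3, 5, 6, 9, 10, 12, 16 | 8 | 4 | | 2.05 |
| 6 | 3 | | | | 0.05 |

The last column sums to 74.07. No pair of graphs shares sizes at three positive radii. Exactly seven pairs share sizes at two, and these sizes are
$$(k,k')=(9,23),\ (16,16),\ (11,21),\ (7,25),\ (9,27),\ (8,8),\ (12,3).$$
Each of these pairs adds $g(k+k')-g(k)-g(k')$, and the seven corrections total less than 1.71. Therefore
$$E_1<\frac{64}{63}\Big(1+\frac{76}{4950}\Big)<1.032.\qquad∎$$
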